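# Moderate Deviations in $L_1(\mathbb R^d)$ for a Kernel Test of Symmetry: The Exact Condition and a Full Principle for Young Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f_n$ be the kernel estimator of a symmetric density on $\mathbb R^d$, with an integrable kernel of integral one and a bandwidth tending to zero. Let $Z_n$ be the centred difference $f_n(x)-f_n(-x)$ multiplied by $n/b_n$, where $\sqrt n\ll b_n\ll n$. With no further assumption, we find the necessary and sufficient condition for the known weak moderate deviation principle for $Z_n$ in $L_1(\mathbb R^d)$. Under this condition we prove upper and lower bounds for every sequence of Borel sets, which match up to an arbitrarily small enlargement of the sets. The full principle at speed $b_n^2/n$ never holds in the norm topology, whatever the rate function. Under the same condition it does hold, with a good rate function, once $L_1(\mathbb R^d)$ is embedded homeomorphically in a space of Young measures.

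**Keywords:** symmetry test; kernel density estimator; moderate deviations; Young measures

**2010 Mathematics Subject Classification:** 60F10; 62G07

## §1. Introduction and Main Results

Let $X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with common law $\mu(\mathrm dx)=f(x)\mathrm dx$. Given a kernel $K$ and bandwidths $a_n>0$, put
$$K_n(x)=a_n^{-d}K(x/a_n),\qquad f_n(x)=\frac1n\sum_{i=1}^nK_n(x-X_i).$$
Symmetry of $f$ can be tested through $f_n(x)-f_n(-x)$. For $b_n>0$ we study
$$Z_n(x)=\frac n{b_n}\big\{f_n(x)-f_n(-x)-\mathsf E[f_n(x)-f_n(-x)]\big\}$$
as an element of $L_1=L_1(\mathbb R^d)$, at speed $s_n=b_n^2/n$.

For a function $J$ with values in $[0,\infty]$, write $J(A)=\inf_AJ$. Random elements $Y_n$ satisfy the *full moderate deviation principle* (MDP) with rate function $J$ if
$$\liminf_{n\to\infty} s_n^{-1}\ln\mathsf P(Y_n\in G)\ge-J(G),\qquad \limsup_{n\to\infty} s_n^{-1}\ln\mathsf P(Y_n\in F)\le-J(F)$$
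for all open $G$ and closed $F$. The *weak* MDP requires the second bound only for compact $F$. A rate function is *good* if its level sets are compact.

He and Gao [3] and Xu and Zhou [4] treated the symmetry statistic in the supremum norm. Large deviations of $f_n$ in $L_1$ at speed $n$ were studied by Louani [5], Lei, Wu and Xie [6] and Lei [7]. Zaitsev [8] studied zones of normal approximation for $\|f_n-\mathsf Ef_n\|_1$ centred at its mean. The closest results are those of Gao [2] for $f_n-\mathsf Ef_n$ and of Xu, Ding and Zhou [1] for $Z_n$. In [1], $K$ is nonnegative, $f$ is continuous, symmetric and vanishes at infinity, and

(A2) $\int(1+|x|^{pd})K^2(x)\mathrm dx<\infty$ and $\int|x|^{pd}f(x)\mathrm dx<\infty$ for some $p>1$;

(BC) $n/(b_n^2a_n^d)\to0$.

The main theorem there is the weak MDP for $Z_n$, with an additional upper bound for open convex sets. Its rate function is
$$I(g)=\frac18\int\frac{g^2}{f}\,\mathrm dx\quad\text{for odd }g,\qquad I(g)=\infty\quad\text{otherwise},$$
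where $0/0=0$ and $c/0=\infty$ for $c>0$. The MDP for $\|Z_n\|_1$ is proved separately, and (BC) is shown to be necessary for it when $K$ is bounded and $K$ and $f$ have compact support. Here we determine exactly when this weak MDP holds, what happens on other sets, and in which sense a full MDP exists.

Our only standing assumption is the following.

(A) $f$ is symmetric, $K\in L_1$, $\int K=1$, $a_n\to0$, $b_n/n\to0$ and $s_n\to\infty$.

The kernel may be signed, asymmetric and outside $L_2$. Put $v_n(x,y)=K_n(x-y)-K_n(-x-y)$ and
$$\rho_n(x)=\inf_{t>0}\Big\{t+n\int\min\Big(\frac{v_n(x,y)^2}{t},|v_n(x,y)|\Big)\mu(\mathrm dy)\Big\},\qquad R_n=\int\rho_n(x)\,\mathrm dx .$$
The exact condition, which Proposition 3 simplifies for the usual kernels, is

(NC) $R_n/b_n\to0$.

Let $\widehat K(\xi)=\int e^{-2\pi i\xi\cdot x}K(x)\mathrm dx$, $m=|\widehat K|$ and $m_*=\sup m$. Then $m_*\ge1$, with equality if $K\ge0$. Let $M_n$ be the Fourier multiplier on $L_2$ with symbol $m(a_n\xi)$, and set
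$$I_n(g)=\inf\Big\{\tfrac18\|u\|_2^2:\ u\in L_2\text{ odd},\ \sqrt f\,M_nu=g\Big\}.$$
If $f>0$ and $h=g/\sqrt f$ is odd and in $L_2$, then $I_n(g)=\frac18\int|\widehat h(\xi)|^2/|\widehat K(a_n\xi)|^2\,\mathrm d\xi$. For $A\subset L_1$, write $A^\delta$ for the open $\delta$-neighbourhood of $A$. For Borel $A$, put
$$\Lambda_n(A)=s_n^{-1}\ln\mathsf P(Z_n\in A).$$

**Theorem 1** Under (A), the following are equivalent.

(a) Condition (NC) holds.

(b) $\mathsf E\|Z_n\|_1\to0$.

(c) $Z_n$ satisfies the weak MDP in $(L_1,\|\cdot\|_1)$ with rate function $I$.

(d) For every sequence of Borel sets $A_n\subset L_1$ and every $\delta>0$,
$$\limsup_{n\to\infty}\Lambda_n(A_n)\le-\liminf_{n\to\infty}I_n(A_n^\delta),\tag{1}$$
$$\liminf_{n\to\infty}\Lambda_n(A_n^\delta)\ge-\limsup_{n\to\infty}I_n(A_n).\tag{2}$$

**Corollary 2** Assume (A) and (NC).

(i) For every weakly closed $F$, $\limsup\Lambda_n(F)\le-I(F)$. For every open convex $G$ with $I(G)<\infty$, $\lim\Lambda_n(G)=-I(G)$.

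(ii) The bound
$$\limsup_{n\to\infty}\Lambda_n(A)\le-\lim_{\delta\downarrow0}I(A^\delta)\tag{3}$$
holds for all Borel sets $A$ if and only if $m_*=1$. In particular, it holds when $K\ge0$.

Next, let $\Delta$ run over the cubes $a_n(j+[0,1)^d)$, $j\in\mathbb Z^d$, and put
$$C_n=\sum_\Delta\min\big\{n\mu(\Delta),\sqrt{n\mu(\Delta)}\big\}.$$

**Proposition 3** Assume (A).

(i) (NC) implies $C_n=o(b_n)$, which implies (BC).

(ii) If $\sum_j\|K1_{j+[0,1)^d}\|_2<\infty$, then (NC) is equivalent to $C_n=o(b_n)$. If also $\sum_j\mu(j+[0,1)^d)^{1/2}<\infty$, then (NC) is equivalent to (BC). Both sums are finite under (A2).

**Remark 4** (i) Suppose that $na_n^d\to\infty$. Then $\mathsf E\|f_n-f\|_1\to0$ by Devroye [9], so $R_n=o(n)$ by Lemma 9(i) below. Hence every $f$ and $K$ in (A) admit sequences $b_n$ satisfying (NC). If $f(x)\asymp(1+|x|)^{-\alpha}$, comparison with an integral gives
$$C_n\asymp a_n^{-d}(na_n^d)^{d/\alpha}\quad(d<\alpha<2d),\qquad C_n\asymp\sqrt{n/a_n^d}\,\ln(na_n^d)\quad(\alpha=2d).$$
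Thus (BC) is not sufficient for the Cauchy density.

(ii) The proviso $I(G)<\infty$ is absent from [1, Theorem 1(ii)], but it is needed. Take $d=1$, $f=(1-|x|)_+$, $K=\frac121_{[-1,1]}$, $na_n^2\to\infty$ and $G=\{g:\int_1^\infty g>0\}$. Then $I(G)=\infty$. However, $\int_1^\infty Z_n$ is symmetric, and is almost surely nonzero once some $|X_i|>1-a_n$. So $\mathsf P(Z_n\in G)\to1/2$.

The enlargement in (3) cannot be removed, even for closed sets.

**Theorem 5** Under (A), $Z_n$ does not satisfy the full MDP in $(L_1,\|\cdot\|_1)$ with any rate function. If (NC) holds, then for all $\tau,r>0$ there is a bounded closed set $F$ with
$$I(F)\ge r,\qquad\liminf_{n\to\infty}\Lambda_n(F)\ge-\tau^2 .$$

To obtain a full MDP we add the limits of oscillating sequences to $L_1$. Let $w$ be the standard normal density on $\mathbb R^d$. Let $\mathcal Y$ be the set of Young measures, that is, probability measures $\gamma(\mathrm dx,\mathrm dy)$ on $\mathbb R^d\times\mathbb R$ with first marginal $w(x)\mathrm dx$ and $\int|y|\,\mathrm d\gamma<\infty$. It carries the Wasserstein metric
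$$W(\gamma,\gamma')=\sup\Big\{\int\psi\,\mathrm d(\gamma-\gamma'):\psi\text{ is 1-Lipschitz}\Big\}.$$

"Periodic" will mean $L\mathbb Z^d$-periodic for some $L>0$, and $\langle\cdot\rangle$ denotes the mean over a period. Let $G(x,z)$ be periodic in $z$, with a period independent of $x$, and let $\int\langle|G|\rangle\mathrm dx<\infty$. Define $\Gamma G\in\mathcal Y$ as the law of $(x,G(x,z)/w(x))$, where $x$ has density $w$ and $z$ is independent and uniform on a period. In particular, this defines $\Gamma g$ for $g\in L_1$.

A *profile* is a real function $U(x,z)$, periodic in $z$ in this sense, such that
$$U(-x,-z)=-U(x,z),\qquad\|U\|^2:=\int\langle U^2\rangle\,\mathrm dx<\infty.$$
Let $M$ multiply the Fourier coefficient in $z$ at frequency $\xi$ by $m(\xi)$. Put
$$\gamma_U=\Gamma(\sqrt f\,MU),\qquad\mathcal I(\gamma)=\lim_{\delta\downarrow0}\inf\Big\{\tfrac18\|U\|^2:\ U\text{ a profile},\ W(\gamma_U,\gamma)<\delta\Big\}.$$
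Finally, let
$$\mathcal I_0(\gamma)=\frac18\int\frac{y^2w(x)}{f(x)}\,\gamma(\mathrm dx,\mathrm dy)$$
if $\gamma$ is invariant under $(x,y)\mapsto(-x,-y)$, and $\mathcal I_0(\gamma)=\infty$ otherwise.

**Theorem 6** Assume (A).

(i) $\Gamma:L_1\to\mathcal Y$ is a homeomorphism onto its image. The rate function $\mathcal I$ is good, $\mathcal I\circ\Gamma=I$, and $m_*^{-2}\mathcal I_0\le\mathcal I\le\mathcal I_0$. In particular, $\mathcal I=\mathcal I_0$ when $K\ge0$.

(ii) $\Gamma Z_n$ satisfies the full MDP in $\mathcal Y$ with rate function $\mathcal I$ if and only if (NC) holds.

The result for the norm now follows by contraction. Let $\kappa=\sup\langle|Mh|\rangle$, taken over real periodic $h$ with $\langle h^2\rangle=1$. Taking $h=1$ and using Parseval's identity gives $1\le\kappa\le m_*$.

**Corollary 7** Assume (A). Then $\|Z_n\|_1$ satisfies the full MDP on $[0,\infty)$ with rate function $\lambda^2/(8\kappa^2)$ if and only if (NC) holds. If (NC) holds and $m_*=1$, then for all $\lambda,\eta>0$,
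$$\mathsf P\Big(\big\||Z_n|-\lambda f\big\|_1\ge\eta\ \Big|\ \|Z_n\|_1\ge\lambda\Big)\to0 .$$

## §2. Proof of Theorem 1

The lower bound uses a change of measure, as in [1, 2]. For the upper bound we condition on the event and split $Z_n$ into a compensator and a martingale. This is the entropy method of Dupuis and Ellis [10], used for moderate deviations in [11]. That method normally ends with a tightness argument, which we replace by a pointwise martingale estimate. The idea that a small expected supremum can substitute for compactness appears in Eldan [12]. Condition (b) has a counterpart for a fixed law on a Banach space in Ledoux [13], and Lemma 9(i) is an estimate of the type due to Klass [14].

Write $k=\|K\|_1$, $\varepsilon_n=b_n/n$ and $\check g(x)=g(-x)$. Let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$, and put
$$T_n\phi=\int v_n(\cdot,y)\phi(y)\,\mu(\mathrm dy).$$
We have $\|v_n(\cdot,y)\|_1\le2k$, and $K_n$ is an approximate identity. So for $\phi\in L_1(\mu)$,
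$$\|T_n\phi\|_1\le2k\int|\phi|\,\mathrm d\mu,\qquad T_n\phi\to(\phi-\check\phi)f\ \text{ in }L_1.\tag{4}$$

Changing one observation changes $\|Z_n-g\|_1$ by at most $4k/b_n$. Under any product law $\mathsf Q$ of the sample, McDiarmid's inequality [15] therefore gives
$$\mathsf Q\Big(\big|\|Z_n-g\|_1-\mathsf E^{\mathsf Q}\|Z_n-g\|_1\big|\ge t\Big)\le2e^{-s_nt^2/(8k^2)}.\tag{5}$$
The centring in the definition of $Z_n$ is always taken under $\mathsf P$.

For complex $p\in L_2$ and $e_n(x)=e^{2\pi i\xi\cdot x/a_n}$, dominated convergence gives
$$\|M_n(pe_n)-m(\xi)pe_n\|_2^2=\int|m(\xi+a_n\zeta)-m(\xi)|^2|\widehat p(\zeta)|^2\mathrm d\zeta\to0.\tag{6}$$
With $\xi=0$, this says that $M_n$ converges strongly to the identity.

**Lemma 8** Let $\mathsf Q$ be a law of $(X_1,\ldots,X_n)$ with finite relative entropy $\mathcal H$ with respect to $\mu^{\otimes n}$. Let $q_i$ be the conditional $\mu$-density of $X_i$ given $X_1,\ldots,X_{i-1}$ under $\mathsf Q$. For $0<\theta\le1$ put $\tilde q_i=q_i\wedge(1+\theta)$ and $\phi=b_n^{-1}\sum_i(\tilde q_i-1)$. Then
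$$\frac12\mathsf E^{\mathsf Q}\|\phi\|_\mu^2\le\frac{(1+\theta)\mathcal H}{s_n},\qquad
\mathsf E^{\mathsf Q}\|Z_n-T_n\phi\|_1\le\frac{4R_n}{b_n}+\frac{2k\mathcal H}{b_n\ln(1+\theta)}.$$
The last term can be omitted if $q_i\le1+\theta$ for all $i$.

**Proof** Let $\ell(q)=q\ln q-q+1$. The chain rule gives $\mathcal H=\mathsf E^{\mathsf Q}\sum_i\int\ell(q_i)\mathrm d\mu$. Since $\ell'(q)=\ln q$ and $\ell''(q)=1/q$,
$$(\tilde q_i-1)^2\le2(1+\theta)\ell(q_i),\qquad(q_i-\tilde q_i)\ln(1+\theta)\le\ell(q_i).$$
The first assertion follows from $\|\phi\|_\mu^2\le s_n^{-1}\sum_i\|\tilde q_i-1\|_\mu^2$.

Put $\pi_i=\tilde q_i/q_i\in[0,1]$. Then
$$b_n(Z_n-T_n\phi)=\sum_i\Big[v_n(\cdot,X_i)\pi_i(X_i)-\int v_n(\cdot,y)\tilde q_i(y)\mu(\mathrm dy)\Big]+\sum_iv_n(\cdot,X_i)\big(1-\pi_i(X_i)\big).$$
The expected norm of the second sum is at most
$$2k\,\mathsf E^{\mathsf Q}\sum_i\int(q_i-\tilde q_i)\mathrm d\mu\le\frac{2k\mathcal H}{\ln(1+\theta)},$$
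and this sum vanishes if no truncation occurs.

For almost every $x$, the first sum evaluated at $x$ is a $\mathsf Q$-martingale. Split $V=v_n(x,\cdot)$ as $V'+V''$, where $V'=V1_{\{|V|\le t\}}$. Use orthogonality of the increments for $V'$ and the triangle inequality for $V''$. Since $\pi_i^2q_i\le\tilde q_i\le2$, the expected absolute value of the martingale is at most
$$\sqrt{2n}\,\|V'\|_\mu+4n\int|V''|\mathrm d\mu\le4\Big\{t+n\int\min(V^2/t,|V|)\mathrm d\mu\Big\}.$$
Take the infimum over $t$ and integrate in $x$. □

In particular, if $\int\phi\,\mathrm d\mu=0$ and $\varepsilon_n|\phi|\le1/2$, then
$$\mathsf E^{\mathsf Q}\|Z_n-T_n\phi\|_1\le4R_n/b_n\qquad\text{for }\mathsf Q=\big((1+\varepsilon_n\phi)\mu\big)^{\otimes n}.\tag{7}$$

**Lemma 9** (i) Let $S(x)=(\sum_iv_n(x,X_i)^2)^{1/2}$. Then $\mathsf ES(x)\le\rho_n(x)\le3\mathsf ES(x)$ for almost every $x$, and
$$R_n\le9b_n\mathsf E\|Z_n\|_1+9k\sqrt n .$$

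(ii) Suppose that for each $\eta>0$ there is $g\in L_1$ with $\liminf\Lambda_n(\{g\}^\eta)>-\eta^2/(8k^2)$. Then $\mathsf E\|Z_n\|_1\to0$.

**Proof** (i) Fix $x$ such that the variables $V_i=v_n(x,X_i)$ are integrable. The first inequality follows from
$$S\le t+t^{-1}\sum_iV_i^21_{\{|V_i|\le t\}}+\sum_i|V_i|1_{\{|V_i|>t\}}.$$
Let $\sigma=\mathsf ES$, which we may assume positive, and let $S_i$ be $S$ with the $i$th term omitted. Then $S\ge\sum_iV_i^2/(|V_i|+S_i)$. Independence, Jensen's inequality and $\mathsf ES_i\le\sigma$ give
$$\sigma\ge n\mathsf E\frac{V_1^2}{|V_1|+\sigma}\ge\frac n2\mathsf E\min(V_1^2/\sigma,|V_1|).$$
Taking $t=\sigma$ yields $\rho_n(x)\le3\sigma$. With independent random signs $\epsilon_i$, the Khintchine and symmetrization inequalities [16] give
$$\sigma\le\sqrt2\,\mathsf E\Big|\sum_i\epsilon_iV_i\Big|\le\sqrt2\,\big(2b_n\mathsf E|Z_n(x)|+\sqrt n\,\mathsf E|V_1|\big).$$
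Integration in $x$ proves (i).

(ii) The hypothesis and (5) force $\mathsf E\|Z_n-g\|_1\le2\eta$ for large $n$. As $\mathsf EZ_n=0$, Jensen's inequality gives $\|g\|_1\le2\eta$. Thus $\mathsf E\|Z_n\|_1\le4\eta$ for large $n$. □

**Lemma 10** There is a sequence $\omega_n\to0$ with the following properties.

(i) For each $\phi\in L_2(\mu)$ there is $g$ with $I_n(g)\le\frac12\|\phi\|_\mu^2$ and $\|g-T_n\phi\|_1\le2\omega_n\|\phi\|_\mu$.

(ii) For each odd $u\in L_2$ there is $\phi$ with $\|\phi\|_\mu\le\frac12\|u\|_2$ and $\|\sqrt fM_nu-T_n\phi\|_1\le\omega_n\|u\|_2$.

**Proof** Put $\omega_n=\int|K(z)|\,\|\sqrt f(\cdot-a_nz)-\sqrt f\|_2\,\mathrm dz$. It tends to zero by continuity of translations in $L_2$. For $h\in L_2$, the Cauchy–Schwarz inequality gives
$$\|K_n*(h\sqrt f)-\sqrt f\,(K_n*h)\|_1\le\omega_n\|h\|_2 .$$
Write $K_n*h=M_nO_nh$, where $O_n$ has symbol $\widehat K(a_n\xi)/m(a_n\xi)$, taken as $1$ where the denominator vanishes. Then $O_n$ is an orthogonal operator on real $L_2$. Since $m$ is even, $M_n$ commutes with reflection. Hence, whenever $\phi f=h\sqrt f$,
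$$\|T_n\phi-\sqrt fM_nu\|_1\le2\omega_n\|h\|_2,\qquad u(x)=O_nh(x)-O_nh(-x).$$
For (i), take $h=\phi\sqrt f$ and note that $\|u\|_2\le2\|h\|_2$. For (ii), take $h=O_n^{-1}u/2$ and $\phi=h/\sqrt f$ on $\{f>0\}$. □

**Proof of Theorem 1** Lemma 9(ii) with $g=0$ gives (c)⇒(b), and Lemma 9(i) gives (b)⇒(a).

*(a) implies (1).* Let $r>0$, and suppose that $\Lambda_n(A_n)\ge-r$ along a subsequence. Apply Lemma 8 to $\mathsf Q=\mathsf P(\,\cdot\mid Z_n\in A_n)$, for which $\mathcal H\le rs_n$. Since $s_n/b_n=\varepsilon_n\to0$, for large $n$ in the subsequence we get
$$\mathsf E^{\mathsf Q}\Big[\frac12\|\phi\|_\mu^2+\frac{6r}\delta\|Z_n-T_n\phi\|_1\Big]<(1+2\theta)r\le3r .$$
So there is a sample point at which
$$Z_n\in A_n,\qquad\tfrac12\|\phi\|_\mu^2<(1+2\theta)r,\qquad\|Z_n-T_n\phi\|_1<\delta/2.$$
By Lemma 10(i), $I_n(A_n^\delta)\le(1+2\theta)r$ for large $n$ in the subsequence. Letting $\theta\downarrow0$ gives $\liminf I_n(A_n^\delta)\le r$, which proves (1).

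*(a) implies (2).* Let $\limsup I_n(A_n)<r<\infty$. By Lemma 10(ii), for large $n$ there are $g_n\in A_n$ and $\phi_n$ with $\|\phi_n\|_\mu^2\le2r$ and $\|g_n-T_n\phi_n\|_1\to0$. Let $\phi_n'$ be $\phi_n1_{\{|\phi_n|\le N\}}$ minus its $\mu$-mean. Then $|\phi_n'|\le2N$ and $\|\phi_n'\|_\mu^2\le2r$. By (4),
$$\|T_n(\phi_n-\phi_n')\|_1\le4kr/N+\sqrt{2r}\,\|T_n1\|_1=4kr/N+o(1).$$
Fix $N>8kr/\delta$, and put $\mathsf Q_n=((1+\varepsilon_n\phi_n')\mu)^{\otimes n}$ and $E_n=\{Z_n\in A_n^\delta\}$. By (7), $\mathsf Q_n(E_n)\to1$. The relative entropy of $\mathsf Q_n$ is
$$\mathcal H_n=n\int\ell(1+\varepsilon_n\phi_n')\mathrm d\mu\le\frac{rs_n}{1-2N\varepsilon_n}.$$
Restricting the entropy to the partition $\{E_n,E_n^c\}$ gives $-\mathsf Q_n(E_n)\ln\mathsf P(E_n)\le\mathcal H_n+\ln2$. Hence $\liminf\Lambda_n(A_n^\delta)\ge-r$.

*(d) implies (c).* If $I(g)<\infty$, write $g=\sqrt fu$ with $u$ odd and $\|u\|_2^2=8I(g)$. Then $g_n=\sqrt fM_nu\to g$ in $L_1$ and $I_n(g_n)\le I(g)$. Applying (2) to $A_n=\{g_n\}$ gives the lower bound for open sets.

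Now let $F$ be weakly closed, and suppose that $\limsup\Lambda_n(F)>-r$. By (1), there are $n_j\to\infty$, $z_j\in F$ and odd $u_j$ such that
$$\|u_j\|_2^2\le8r,\qquad\|z_j-\sqrt fM_{n_j}u_j\|_1\to0.$$
Along a subsequence, $u_j$ converges weakly in $L_2$ to an odd $u$ with $\|u\|_2^2\le8r$. The $M_n$ are self-adjoint and converge strongly to the identity, so $M_{n_j}u_j\to u$ weakly. Therefore $z_j\to\sqrt fu$ weakly in $L_1$. Thus $\sqrt fu\in F$ and $I(F)\le r$. This proves the upper bound for weakly closed sets, which include the compact sets. □

## §3. Proofs of Corollary 2 and Proposition 3

**Proof of Corollary 2** (i) The first assertion has just been proved. Let $G$ be open and convex, and let $g_0\in G$ have $I(g_0)<\infty$. The closure $\overline G$ is weakly closed. For $g\in\overline G$ and $0<t\le1$, the point $(1-t)g+tg_0$ lies in $G$. Convexity of $I$ then gives $I(G)=I(\overline G)$, so the upper and lower bounds agree.

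(ii) If $m_*=1$, then $M_n$ is a contraction. Hence $I\le I_n$, and (1) gives (3).

Otherwise choose $\xi$ and $\beta$ with $m(\xi)>\beta>1$, and put $\eta=(m(\xi)-\beta)/3$. Let $A$ consist of the points at distance at least $\eta$ from $B=\{I\le\beta^2/8\}$. Then $I(A^\eta)\ge\beta^2/8$. Put
$$h_n(x)=\sqrt2\sin(2\pi\xi\cdot x/a_n),\qquad u_n=h_n\sqrt f,\qquad g_n=\sqrt fM_nu_n .$$
The Riemann–Lebesgue lemma gives $\|u_n\|_2\to1$, and (6) gives $\int h_ng_n\to m(\xi)$. For $g\in B$ we have $\int h_ng\le\beta\|u_n\|_2$. Since $|h_n|\le\sqrt2$, the distance from $g_n$ to $B$ is at least $3\eta/\sqrt2-o(1)$, which eventually exceeds $2\eta$. So $\{g_n\}^\eta\subset A$ for large $n$, and (2) gives $\liminf\Lambda_n(A)\ge-1/8$. Hence (3) fails. □

**Proof of Proposition 3** Write $\chi(t)=\min(t,\sqrt t)$. Below, $c$ denotes constants depending only on $K$ and $d$.

(i) Choose an integer $L$ with $\int_{|z|_\infty>L}|K|\le1/4$, and put $\Delta^*=\Delta+a_n[-L,L]^d$. These sets have bounded overlap, and $\Delta^*\cap(-\Delta^*)=\emptyset$ for all but a bounded number of cubes. For such a cube and $y\in\Delta$,
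$$\int_{\Delta^*}|v_n(x,y)|\mathrm dx\ge\tfrac34-\tfrac14=\tfrac12.$$
Let $N_\Delta$ be the number of observations in $\Delta$. Since $\sqrt{N_\Delta}\,S(x)\ge\sum_{X_i\in\Delta}|v_n(x,X_i)|$, we get $\int_{\Delta^*}S\ge\frac12\sqrt{N_\Delta}$. By Hölder's inequality,
$$\mathsf E\sqrt{N_\Delta}\ge(\mathsf EN_\Delta)^{3/2}(\mathsf EN_\Delta^2)^{-1/2}\ge2^{-1/2}\chi(n\mu(\Delta)).$$
Each exceptional cube contributes at most $\sqrt n$ to $C_n$. So Lemma 9(i) gives $C_n\le c(R_n+\sqrt n)$, which proves the first implication.

Let $\bar f_n=a_n^{-d}\mu(\Delta)$ on each $\Delta$, so that $\bar f_n\to f$ in $L_1$. Since $\chi(st)\ge\chi(t)\min(s,1)$,
$$C_n=a_n^{-d}\int\chi(na_n^d\bar f_n)\,\mathrm dx\ge\min\big(n,\sqrt{n/a_n^d}\big)\int\min(\bar f_n,1)\,\mathrm dx .$$
The last integral has a positive limit, and $b_n=o(n)$. Thus $C_n=o(b_n)$ implies (BC).

(ii) Write $n(f_n-\mathsf Ef_n)=\sum_\Delta Y_\Delta$, where $Y_\Delta$ is $\sum_iK_n(\cdot-X_i)1_\Delta(X_i)$ minus its mean. Clearly $\mathsf E\|Y_\Delta\|_1\le2kn\mu(\Delta)$. Applying the Cauchy–Schwarz inequality on each cube $\Delta+a_nj$ also gives
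$$\mathsf E\|Y_\Delta\|_1\le\sum_j\Big(na_n^d\int_\Delta\int_{\Delta+a_nj}K_n(x-y)^2\mathrm dx\,\mu(\mathrm dy)\Big)^{1/2}\le\sqrt{n\mu(\Delta)}\sum_j\|K1_{j+(-1,1)^d}\|_2 .$$
Hence $\mathsf E\|Z_n\|_1\le cC_n/b_n$, and Theorem 1 gives the first equivalence.

A unit cube meets at most $(a_n^{-1}+2)^d$ of the cubes $\Delta$. Therefore
$$C_n\le\sqrt n\,(a_n^{-1}+2)^{d/2}\sum_j\mu(j+[0,1)^d)^{1/2},$$
which gives the second equivalence. Under (A2) both sums converge, by the Cauchy–Schwarz inequality and $\sum_j(1+|j|)^{-pd}<\infty$. □

## §4. Proof of Theorem 5

A single observation far in the tail makes $I(Z_n)$ large, at a cost only polynomial in $s_n$. We place these events near well separated functions, so that their union is closed.

**Proof of Theorem 5** Assume (NC) first. Choose $e=\pm(1,0,\ldots,0)$ with $\int_{e\cdot z>0}|K|\ge1/2$. Let $D$ be the distribution function of $e\cdot X_1$. It is continuous, and $D(-t)=1-D(t)$. For $j\ge1$ put
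$$\phi_j(x)=\tau\operatorname{sign}\sin\big(2^j\pi D(e\cdot x)\big),\qquad g_j=2\phi_jf .$$
The $\phi_j$ are odd, and under $\mu$ they are independent and uniform on $\{\pm\tau\}$. So $\|g_j\|_1=2\tau$, and $\|g_i-g_j\|_1=2\tau$ for $i\ne j$.

By (4), we can let $j(n)\to\infty$ so slowly that $\|T_n\phi_{j(n)}-g_{j(n)}\|_1\to0$. From now on $n$ is large. Put $\mathsf Q_n=((1+\varepsilon_n\phi_{j(n)})\mu)^{\otimes n}$. By (5) and (7), for some $c>0$,
$$\mathsf Q_n\big(\|Z_n-g_{j(n)}\|_1>\tau/2\big)\le2e^{-cs_n}.\tag{8}$$

Choose a half-space $H_n=\{e\cdot x>t_n\}$ with $\mu(H_n)=1/(ns_n^2)$, and define
$$F_n=\Big\{g:\ \|g-g_{j(n)}\|_1\le\frac\tau2,\ \int_{H_n}|g|\ge\frac1{8b_n}\Big\},\qquad F=\bigcup_{n\ge n_0}F_n .$$
Each $F_n$ is closed. The closed balls of radius $\tau/2$ about the $g_j$ are at mutual distance at least $\tau$, and each meets only finitely many $F_n$. Hence $F$ is closed and bounded. For $g\in F_n$,
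$$8I(g)\ge\frac{(\int_{H_n}|g|)^2}{\mu(H_n)}\ge\frac{s_n}{64}.$$
So $I(F)\ge r$ if $n_0$ is large.

We now bound the probability of $F_n$ from below. Choose $t<t'$ with $\mu(|e\cdot x|\le t)=1/2$ and $\mu(|e\cdot x|\le t')=3/4$. Eventually $t_n>t'$. If $x,y\in H_n$ and $|e\cdot y'|\le t$, then $-x-y$, $x-y'$ and $-x-y'$ all have length at least $t'-t$. Also $\int_{H_n}|K_n(x-y)|\mathrm dx\ge1/2$. For such $y$ and $y'$, therefore,
$$\int_{H_n}|v_n(x,y)-v_n(x,y')|\mathrm dx\ge\frac12-3\int_{|z|\ge(t'-t)/a_n}|K|>\frac14 .\tag{9}$$

Let $(X_i)$ and $(X_i')$ be independent samples with law $\mathsf Q_n$. For each $i$, the event $\{X_i\in H_n,\ |e\cdot X_i'|\le t\}$ has probability at least $1/(8ns_n^2)$. So at least one of these events occurs with probability at least $1/(16s_n^2)$.

Lévy's inequality [16, Proposition 2.3] states that independent symmetric random vectors $\xi_i$ in a separable Banach space satisfy
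$$\Pr\big(\max_i\|\xi_i\|>u\big)\le2\Pr\Big(\Big\|\sum_i\xi_i\Big\|>u\Big).$$
Apply it in $L_1(H_n)$ to $\xi_i=v_n(\cdot,X_i)-v_n(\cdot,X_i')$, whose sum is the difference of two copies of $b_nZ_n$. By (9),
$$\mathsf Q_n\Big(\int_{H_n}|Z_n|>\frac1{8b_n}\Big)\ge\frac1{64s_n^2}.$$
Together with (8), this gives $\mathsf Q_n(Z_n\in F_n)\ge1/(128s_n^2)$. Since $\mathsf E(\mathrm d\mathsf Q_n/\mathrm d\mathsf P)^2=(1+\varepsilon_n^2\tau^2)^n\le e^{\tau^2s_n}$, the Cauchy–Schwarz inequality yields
$$\mathsf P(Z_n\in F)\ge(128s_n^2)^{-2}e^{-\tau^2s_n}.$$
This proves the second assertion.

Finally, assume only (A), and suppose that the full MDP holds with some rate function $J$. The upper bound for the whole space gives $\inf J=0$. The lower bound and Lemma 9 then give (NC). Applying Corollary 2(i) to closed balls gives
$$J(g)\ge\inf\{I(h):\|h-g\|_1\le\delta\}\qquad\text{for all }g\text{ and }\delta>0.$$
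By Fatou's lemma $I$ is lower semicontinuous, so $J\ge I$. The set $F$ above, with $r>\tau^2$, then violates the upper bound for $J$. □

## §5. Proofs of Theorem 6 and Corollary 7

By Theorem 1, the task is to identify the limit of the level sets of $I_n$. We use the periodic unfolding operator of Cioranescu, Damlamian and Griso [17]. Young measures were used as a state space for large deviations, in a different problem, by Michel and Robert [18].

Convergence in $W$ is equivalent to weak convergence with uniformly integrable first moments. It implies convergence of the integrals of continuous functions of at most linear growth [19, Definition 6.8 and Theorem 6.9]. For $G$ and $G'$ with a common period, the definitions give
$$W(\Gamma G,\Gamma G')\le\int\langle|G-G'|\rangle\,\mathrm dx.\tag{10}$$

**Proof of Theorem 6(i)** By (10), $\Gamma$ is 1-Lipschitz on $L_1$. Suppose that $\Gamma g_j\to\Gamma g$. Given $\eta>0$, choose a Lipschitz $h$ with $\|g-hw\|_1<\eta$. Then
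$$\|g_j-hw\|_1=\int|y-h(x)|\,\mathrm d(\Gamma g_j)\to\|g-hw\|_1,$$
so $\limsup\|g_j-g\|_1\le2\eta$. Hence $\Gamma$ is injective and its inverse is continuous.

We next show that $\mathcal I_0$ is good. The invariant measures form a closed set, on which
$$8\mathcal I_0(\gamma)=\sup_N\int(y^2\wedge N)\big((w/f)\wedge N\big)\mathrm d\gamma.$$
Each of these integrals is continuous in $\gamma$, because the first marginal is fixed and $(w/f)\wedge N$ can be approximated in $L_1(w\,\mathrm dx)$ by bounded continuous functions. So $\mathcal I_0$ is lower semicontinuous. If $\mathcal I_0(\gamma)\le r$, then for every Borel set $B$,
$$\int_B|y|\,\mathrm d\gamma\le\Big(8r\int_B\frac fw\,\mathrm d\gamma\Big)^{1/2}.$$
In particular, $\gamma(|y|>N)\le\sqrt{8r}/N$. The function $f/w$ has the same integrable law under every $\gamma\in\mathcal Y$. Taking $B=\{|y|>N\}$ therefore shows that $|y|$ is uniformly integrable over the level set, which is thus compact.

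Each $\gamma_U$ is invariant, and $8\mathcal I_0(\gamma_U)\le\|MU\|^2\le m_*^2\|U\|^2$. Hence $\mathcal I_0\le m_*^2\mathcal I$. As $\mathcal I$ is lower semicontinuous by construction, it is good.

Suppose that $\mathcal I_0(\gamma)<\infty$. Let $Y(x,\cdot)$ be the conditional quantile function of $y$ given $x$, extended to $\mathbb R$ with period one. For $x_1>0$ put
$$U_L(x,z)=w(x)Y(x,z_1/L)/\sqrt{f(x)},$$
with value $0$ where $f=0$, and extend by $U_L(-x,-z)=-U_L(x,z)$. Then $\Gamma(\sqrt fU_L)=\gamma$ and $\|U_L\|^2=8\mathcal I_0(\gamma)$. Since $m$ is bounded and continuous with $m(0)=1$, Parseval's identity gives $\|MU_L-U_L\|\to0$ as $L\to\infty$. By (10), $\gamma_{U_L}\to\gamma$. Thus $\mathcal I\le\mathcal I_0$.

In particular, $\mathcal I(\Gamma g)\le\mathcal I_0(\Gamma g)=I(g)$. Conversely, let $\mathcal I(\Gamma g)<\infty$, so that $I(g)<\infty$. For bounded continuous $h$ and any profile $U$,
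$$\int yh(x)\,\mathrm d\gamma_U=\int h\sqrt f\,\langle U\rangle\,\mathrm dx\le\|h\|_\mu\|U\|.$$
Passing to the limit gives $\int gh\le\|h\|_\mu\sqrt{8\mathcal I(\Gamma g)}$. Such $h$ are dense in $L_2(\mu)$, so $I(g)\le\mathcal I(\Gamma g)$. □

**Lemma 11** Let $\delta,C>0$.

(i) For each profile $U$ there are odd $u_n\in L_2$ with $\limsup\|u_n\|_2\le\|U\|$ and $\limsup W(\Gamma(\sqrt fM_nu_n),\gamma_U)<\delta$.

(ii) For all large $n$, every odd $u$ with $\|u\|_2\le C$ admits a profile $U$ with $\|U\|=\|u\|_2$ and $W(\Gamma(\sqrt fM_nu),\gamma_U)<\delta$.

**Proof** (i) Truncating the Fourier series of $U$ to $|\xi|\le N$ gives a profile of no larger norm. By (10), it moves $\gamma_U$ arbitrarily little when $N$ is large. So assume that $U=\sum_\xi c_\xi(x)e^{2\pi i\xi\cdot z}$ is a finite sum, and put $u_n(x)=U(x,x/a_n)$.

This function is odd, and $\|u_n\|_2\to\|U\|$ by the Riemann–Lebesgue lemma. Let $G=\sqrt fMU$ and $G_n(x)=G(x,x/a_n)$. By (6), $\|\sqrt fM_nu_n-G_n\|_1\to0$. It remains to prove that $\Gamma G_n\to\Gamma G$.

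The finitely many coefficients of $G$ lie in $L_1$. Approximating them in $L_1$ moves both measures arbitrarily little, uniformly in $n$. So we may assume that they are continuous with compact support. For bounded continuous $\psi$, averaging over the periods then gives
$$\int\psi\big(x,G_n(x)/w(x)\big)w(x)\,\mathrm dx\to\int\big\langle\psi\big(x,G(x,\cdot)/w(x)\big)\big\rangle w(x)\,\mathrm dx .$$
The second coordinate is now bounded and the first marginal is fixed, so the convergence holds in $W$.

(ii) For $L>0$, tile $\mathbb R^d$, up to a null set, by the cubes $B=c_B+a_n\Pi$, where $\Pi=(-L/2,L/2)^d$ and $c_B\in La_n\mathbb Z^d$. For $h\in L_2$ put
$$\mathcal Th(x,z)=h(c_B+a_nz),\qquad x\in B,\ z\in\Pi,$$
and extend periodically in $z$. Then $\|\mathcal Th\|=\|h\|_2$, and $U=\mathcal Tu$ is a profile. We compare the two measures in three steps.

First, let $0<\eta\le1$. Since $m$ is real, even, continuous and vanishes at infinity, there is a real even continuous function $\varphi$ with compact support and $\sup|\widehat\varphi-m|\le\eta$. Choose also a Lipschitz $p$ with compact support and $\|p-\sqrt f\|_2\le\eta$. Put $h=a_n^{-d}\varphi(\cdot/a_n)*u$. Replace $\sqrt fM_nu$ by $ph$, and replace $\sqrt fMU$ by $p\,(\varphi*U)$, where the convolution is in $z$. By (10), each replacement costs at most $\eta(m_*+2)C$, whatever $L$ is. Fix $\eta$ so that this is less than $\delta/4$.

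Second, let $\varphi$ be supported in $\{|z|\le l\}$. The functions $\varphi*U$ and $\mathcal Th$ agree when $z\in\Pi$ is at distance more than $l$ from $\partial\Pi$. The remaining $z$ occupy a fraction at most $2dl/L$ of $\Pi$, and both functions have norm at most $\|\varphi\|_1C$. Hence
$$\int|p|\,\langle|\varphi*U-\mathcal Th|\rangle\,\mathrm dx\le2\|p\|_2\|\varphi\|_1C\sqrt{2dl/L}.$$
Fix $L$ so that this is less than $\delta/4$.

Third, we compare $\Gamma(ph)$ with $\Gamma(p\,\mathcal Th)$. For a 1-Lipschitz $\psi$, put
$$\Psi(x,t)=w(x)\big[\psi\big(x,p(x)t/w(x)\big)-\psi(x,0)\big].$$
This vanishes for $x\notin\operatorname{supp}p$. Since $w$ and $p/w$ are bounded and Lipschitz, $|\Psi(x,t)-\Psi(x',t)|\le c_p(1+|t|)|x-x'|$ with $c_p$ independent of $\psi$. The integrals of $\psi$ under the two measures differ by
$$\sum_B\frac1{|B|}\int_B\int_B\big[\Psi(x',h(x'))-\Psi(x,h(x'))\big]\mathrm dx\,\mathrm dx'.$$
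For large $n$ its absolute value is at most $c_p\sqrt d\,La_n\int_{B_0}(1+|h|)$, where $B_0$ is the unit neighbourhood of $\operatorname{supp}p$. As $\|h\|_2\le\|\varphi\|_1C$, this tends to zero uniformly in $u$ and $\psi$. □

**Proof of Theorem 6(ii)** Assume (NC). Let $\mathcal G\subset\mathcal Y$ be open and let $r>\mathcal I(\mathcal G)$. There are a profile $U$ with $\|U\|^2<8r$ and a number $\delta>0$ such that $\mathcal G$ contains the $2\delta$-ball about $\gamma_U$. Take $u_n$ from Lemma 11(i), and put $A_n=\{\sqrt fM_nu_n\}$. Eventually $A_n^\delta\subset\Gamma^{-1}\mathcal G$, so (2) gives $\liminf\Lambda_n(\Gamma^{-1}\mathcal G)\ge-r$.

Let $\mathcal F\subset\mathcal Y$ be closed and let $0<r<\mathcal I(\mathcal F)$. The compact set $\{\mathcal I\le r\}$ is at distance at least $2\delta$ from $\mathcal F$, for some $\delta>0$. By Lemma 11(ii), for large $n$ every $g$ with $I_n(g)<r$ has $\Gamma g$ within $\delta$ of that compact set. Hence $I_n((\Gamma^{-1}\mathcal F)^\delta)\ge r$, and (1) gives $\limsup\Lambda_n(\Gamma^{-1}\mathcal F)\le-r$. This proves the full MDP.

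Conversely, the open set $\{\gamma:\int|y|\mathrm d\gamma<\eta\}$ contains $\Gamma0$, where $\mathcal I$ vanishes. So the MDP gives $\Lambda_n(\{0\}^\eta)\to0$ for every $\eta>0$, and Lemma 9 yields (NC). □

**Proof of Corollary 7** Necessity follows from Lemma 9, as in the last paragraph. Assume (NC). The map $\mathcal N(\gamma)=\int|y|\mathrm d\gamma$ is continuous, and $\mathcal N(\Gamma g)=\|g\|_1$. Since $\mathcal I$ is good, the contraction principle [20, Theorem 4.2.1] gives the full MDP for $\|Z_n\|_1$ with rate function $\inf\{\mathcal I(\gamma):\mathcal N(\gamma)=\lambda\}$.

For every profile $U$,
$$\mathcal N(\gamma_U)=\int\sqrt f\,\langle|MU|\rangle\,\mathrm dx\le\kappa\int\sqrt f\,\langle U^2\rangle^{1/2}\mathrm dx\le\kappa\|U\|.$$
So this rate function is at least $\lambda^2/(8\kappa^2)$. For the reverse inequality, let $\langle h^2\rangle=1$ and $c\ge0$, and take the profile equal to $c\sqrt{f(x)}\,h(z)$ for $x_1>0$. It has $\|U\|=c$ and $\mathcal N(\gamma_U)=c\langle|Mh|\rangle$. Choose $c=\lambda/\langle|Mh|\rangle$ and let $\langle|Mh|\rangle\to\kappa$.

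Now let $m_*=1$, so that $\kappa=1$. When $I(g)<\infty$, splitting the second moment of $|g|/f$ under $\mu$ into squared mean and variance gives
$$8I(g)\ge\|g\|_1^2+\big\||g|-\|g\|_1f\big\|_1^2 .$$
Hence any sequence with $\liminf\|g_j\|_1\ge\lambda$ and $\limsup I(g_j)\le\lambda^2/8$ satisfies $|g_j|\to\lambda f$ in $L_1$. It follows that
$$A=\big\{g:\|g\|_1\ge\lambda,\ \big\||g|-\lambda f\big\|_1\ge\eta\big\}$$
has $\lim_{\delta\downarrow0}I(A^\delta)>\lambda^2/8$. On the other hand, $s_n^{-1}\ln\mathsf P(\|Z_n\|_1\ge\lambda)\to-\lambda^2/8$. By (3), the conditional probability tends to zero. □
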